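# A characterization of Lipschitz stability for optimal control with general convex state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider nonlinear optimal control problems with a first order state constraint $\vartheta(x(t))\in K$, where $K\subset\mathbb R^k$ is any closed convex set with nonempty interior. The reference control is continuous. Neither strict complementarity nor any structure of the contact set is assumed. The property studied is that local solutions and multipliers exist for all uniformly small canonical perturbations, and are Lipschitz continuous in norms of $L^2$ type. Under a transversality condition, we prove that it holds if and only if the initial point is interior, the strengthened Legendre–Clebsch condition holds, and the second variation plus a curvature term is positive. The curvature term involves a convexification with respect to the multiplier, which cannot be omitted. For semidefinite constraints this term is computed explicitly, and transversality at interior times is necessary as well. An example with smooth data and a $2\times2$ matrix inequality shows that the conditions do not imply directional differentiability.

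**Keywords:** optimal control, state constraints, semidefinite constraints, parametric problems, Lipschitz stability, second order conditions.

## 1. Introduction

The stability theory of state-constrained optimal control has been developed for finitely many scalar inequalities. For first order constraints, Lipschitz stability in $L^2$ was proved by Malanowski (1995) and by Dontchev and Hager (1998) under a strong coercivity condition. Malanowski (2007) gave a characterization of Lipschitz stability and directional differentiability, taken together, in terms of constraint qualifications and a weakened coercivity condition. Related results are due to Bonnans and Hermant (2008), for finitely many junction points, and to Hermant (2009), for a second order constraint.

These results do not cover matrix inequalities, second order cones, or other convex sets whose corners are not polyhedral. In finite dimensions, strong regularity was characterized for second order cones by Bonnans and Ramírez (2005) and for semidefinite constraints by Sun (2006). For later developments, see Benko and Rockafellar (2024) and Chen et al. (2024). For control problems with general convex constraints, second order necessary conditions are known (Páles and Zeidan, 2003). There are also abstract criteria in infinite dimensions, for quadratic growth (Christof and Wachsmuth, 2018) and for full stability (Mordukhovich and Nghia, 2014). To use them here, one would have to compute a second order object of a set of paths, and to overcome the two-norm discrepancy. To our knowledge, no characterization of stability is available even for a semidefinite state constraint.

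In this paper we obtain such a characterization for every closed convex set with nonempty interior, under a transversality condition (Theorem 2). For a large class of sets, including the cones just mentioned, transversality at interior times is itself necessary. Three features distinguish the result from the scalar theory.

First, the second order condition contains the curvature of $K$, convexified with respect to the multiplier. The convexification appears because perturbed multipliers can oscillate in time among different normals. Second, the perturbations of the cost and dynamics are only bounded and measurable, whereas in Malanowski (2007) they are small in the Lipschitz norm. Our proof of necessity uses this larger class, but it does not assume differentiability of the solutions. Third, stability and sensitivity no longer go together. Directional differentiability can fail for a strongly convex linear-quadratic problem with $C^\infty$ data and a $2\times 2$ matrix inequality (Theorem 3).

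Section 2 states the problem and the stability property. Section 3 introduces the conditions. Their sufficiency is proved in Section 4 and their necessity in Section 5. Section 6 treats semidefinite constraints.

## 2. Optimal control problem

All function spaces are over $[0,1]$. We write $(\cdot,\cdot)$ for the inner product of $L^2$, and $\|w\|_{1,r}=|w(0)|+\|\dot w\|_r$. Products carry the maximum norm. The letter $C$ denotes constants that may change from line to line. For $r\in\{2,\infty\}$, let
$$Z^r=L^r(\mathbb R^n)\times L^r(\mathbb R^m)\times L^r(\mathbb R^n)\times W^{1,r}(\mathbb R^k),$$
with norm $\|h\|_r$. For $h\in Z^\infty$, consider the following problem for $u\in L^\infty(\mathbb R^m)$:

$$(\mathrm O)_h\qquad
\begin{aligned}
&\text{minimize } F(u,h)=\int_0^1\big(\varphi(x,u)-\langle h_1,x\rangle-\langle h_2,u\rangle\big)\,dt\\
&\text{subject to } \dot x=f(x,u)-h_3,\quad x(0)=0,\\
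&\qquad\qquad\ G(u,h)(t):=\vartheta(x(t))-h_4(t)\in K\quad\text{for all }t\in[0,1].
\end{aligned}$$

Let $N_K(w)$ be the normal cone to $K$ at $w$, and let $\mathcal K$ be the set of continuous paths in $K$. A *multiplier* is a finite $\mathbb R^k$-valued measure $\nu$ on $[0,1]$ with $\nu(\{0\})=0$. We associate with it the function $\eta(t)=\nu((t,1])$, $0\le t<1$, and use matching indices and accents for $\nu$ and $\eta$. Thus $\eta(1-)=\nu(\{1\})$, and
$$\langle\nu,z\rangle:=\int\langle z,d\nu\rangle=\langle\eta(0),z(0)\rangle+(\eta,\dot z)\quad\text{for }z\in W^{1,2}.\tag{1}$$

For $w\in\mathcal K$, we write $\nu\in\mathcal N(w)$ if $\langle\nu,w'-w\rangle\le0$ for all $w'\in\mathcal K$. Equivalently, $\frac{d\nu}{d|\nu|}(t)\in N_K(w(t))$ for $|\nu|$-almost all $t$. To see this, take $w'=w+\chi(y-w)$ with $y\in K$ and $0\le\chi\le1$.

For any $\eta\in L^\infty$, define the Lagrangian and Hamiltonian in the indirect form:
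$$\mathcal L(u,\eta,h)=F(u,h)+\big(\eta,\tfrac d{dt}G(u,h)\big),$$
$$\mathcal H=\varphi(x,u)-\langle h_1,x\rangle-\langle h_2,u\rangle+\langle p+D\vartheta(x)^*\eta,\,f(x,u)-h_3\rangle .$$
The gradient of $\mathcal L$ with respect to $u$ is $R(u,\eta,h)=D_u\mathcal H$, where $-\dot p=D_x\mathcal H$ and $p(1)=0$. A pair $(u,\nu)$ is a *stationary point* of $(\mathrm O)_h$ if $u$ is feasible and
$$R(u,\eta,h)=0,\qquad \nu\in\mathcal N(G(u,h)).\tag{2}$$

We make two standing assumptions.

**(I)** The functions $\varphi$ and $f$ are of class $C^2$, and $\vartheta$ is of class $C^3$. The set $K$ is closed and convex, and contains a ball with center $w_*$ and radius $r_*>0$.

**(II)** The reference parameter $\widehat h$ has continuous components, with $\widehat h_4\in C^1$. The pair $(\widehat u,\widehat\nu)$ is a stationary point of $(\mathrm O)_{\widehat h}$, and $\widehat u$ is continuous.

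Put $\widehat w=G(\widehat u,\widehat h)$, which is of class $C^1$. By (I),
$$r_*|e|\le\langle e,w-w_*\rangle\quad\text{for } e\in N_K(w).\tag{3}$$
Together with (1), this bounds the total variation of multipliers:
$$r_*\|\nu\|\le\|\eta\|_\infty\|w-w_*\|_{1,2}\quad\text{for }\nu\in\mathcal N(w).\tag{4}$$

The property to be characterized is the following.

**(H)** There exist $\theta,\tau,\ell>0$ such that, whenever $\|h-\widehat h\|_\infty\le\theta$, problem $(\mathrm O)_h$ has exactly one stationary point $(u_h,\nu_h)$ with $\|(u_h-\widehat u,\eta_h-\widehat\eta)\|_\infty\le\tau$. The control $u_h$ minimizes $F(\cdot,h)$ among the feasible controls with $\|u-\widehat u\|_\infty\le\tau$. For any two such parameters,
$$\|(u_{h'}-u_{h''},\,\eta_{h'}-\eta_{h''})\|_2\le\ell\,\|h'-h''\|_2 .\tag{5}$$

**Remark 1.** By Gronwall's inequality, (5) gives the same type of estimate for $x$ and $p$ in $W^{1,2}$. The neighborhood of optimality in (H) does not depend on $h$, as in the full stability of Levy, Poliquin and Rockafellar (2000).

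We now linearize at the reference point. For $v\in L^2$, let $\dot y=D_x\widehat f\,y+D_u\widehat f\,v$ with $y(0)=0$. Put
$$Tv=D\vartheta(\widehat x)y,\qquad Sv=\tfrac d{dt}Tv,\qquad Q(v)=(\mathcal Qv,v)=\int_0^1D^2_{(x,u)}\widehat{\mathcal H}\,(y,v)^2dt,$$
where $\mathcal Q$ is self-adjoint. Also put
$$B(t)=D\vartheta(\widehat x(t))D_u\widehat f(t),\qquad M(t)=D^2_{uu}\widehat{\mathcal H}(t).$$
The operators $S-B$ and $\mathcal Q-M$ are integral operators with bounded kernels, the first of Volterra type. They are therefore compact in $L^2$ and bounded from $L^2$ to $L^\infty$, and so are their adjoints. The operator $T:L^2\to C[0,1]$ is compact, and $\langle\nu,Tv\rangle=(S^*\eta,v)$.

For $\zeta=(v,\xi)\in L^\infty$, define the remainder $\mathcal R(\zeta,h)=(a,b)$ by
$$a=\mathcal Qv+S^*\xi-R(\widehat u+v,\widehat\eta+\xi,h),\qquad b=G(\widehat u+v,h)-\widehat w-Tv .$$
We write $\|(a,b)\|_r=\max\{\|a\|_r,\|b\|_{1,r}\}$. Note that $\mathcal R(0,\widehat h)=0$.

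There is a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, such that
$$\|\mathcal R(\zeta,h)-\mathcal R(\zeta',h')\|_r\le\omega(\rho)\|\zeta-\zeta'\|_r+C\|h-h'\|_r,\qquad r=2,\infty,\tag{6}$$
$$\big|\mathcal L(u',\eta,h)-\mathcal L(u,\eta,h)-(R(u,\eta,h),u'-u)-\tfrac12Q(u'-u)\big|\le\omega(\rho)\|u'-u\|_2^2,\tag{7}$$
whenever all arguments are within $\rho$ of their reference values in the norms $\|\cdot\|_\infty$. These standard estimates follow from the mean value theorem. Indeed, the derivatives of $R$ and $\frac d{dt}G$ are sums of multiplication and integral operators, whose coefficients and kernels converge uniformly to the reference ones as $\rho\to0$.

## 3. Constraint qualifications and the curvature term

A *tangent field* is a compactly supported $C^1$ vector field $V$ on $\mathbb R^k$ such that $V(w)\perp N_K(w)$ for all $w\in K$. Its flow maps $K$ onto $K$, by Nagumo's theorem. The values of all tangent fields at $w\in K$ form a subspace $E(w)\subset N_K(w)^\perp$. We call $K$ *homogeneous at* $w$ if $E(w)=N_K(w)^\perp$.

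Every $K$ is homogeneous at its interior points. It is also homogeneous at any point $w$ where it is $C^2$-cone reducible (Bonnans and Shapiro, 2000). This means that, near $w$, it is the preimage of a pointed closed convex cone under a $C^2$ submersion $\Xi$ with $\Xi(w)=0$. In that case $N_K(w)^\perp=\ker D\Xi(w)$, and the required fields are obtained by projecting constant vectors onto $\ker D\Xi(\cdot)$ and cutting off. This covers polyhedra, second order cones, semidefinite cones and their products.

The constraint qualifications are:

**(A1)** $\widehat w(0)\in\operatorname{int}K$.

**(A2)** (*Transversality*) $\operatorname{im}B(t)+E(\widehat w(t))=\mathbb R^k$ for all $t\in(0,1]$.

If $B(t)$ is onto at the contact times, then (A2) holds for any $K$. For an orthant, (A2) is the usual linear independence condition for first order constraints. For a cone reducible set, it is constraint nondegeneracy.

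Under (A1) and (A2), compactness yields tangent fields $V_1,\dots,V_L$ and $\delta_0>0$ such that
$$|\mu|\le C\Big(|B(t)^*\mu|+\sum_l|\langle\mu,V_l(w)\rangle|\Big)\quad\text{for }\mu\in\mathbb R^k,\ t\in[0,1],\ |w-\widehat w(t)|\le\delta_0 .\tag{8}$$

**Lemma 1.** *Assume* (A1) *and* (A2).

(i) *If $\nu\in\mathcal N(w)$, $\nu'\in\mathcal N(w')$ and $\|w-\widehat w\|_{1,2}\le\delta_0$, then*
$$\|\eta-\eta'\|_2\le C\big(\|S^*(\eta-\eta')\|_2+\|\nu'\|\,\|w-w'\|_\infty\big).$$

(ii) *There is $v_0\in L^\infty$ such that $(\widehat w+Tv_0)(t)\in\operatorname{int}K$ for all $t$.*

(iii) *The measure $\widehat\nu$ has no atoms in $[0,1)$.*

*Proof.* (i) Put $\xi=\eta-\eta'$. For a tangent field $V$, the measures $\langle V(w),d\nu\rangle$ and $\langle V(w'),d\nu'\rangle$ vanish. Integrating $V(w)$ against $\nu-\nu'$ over $(t,1]$ therefore gives
$$\langle V(w(t)),\xi(t)\rangle+\int_t^1\langle DV(w)\dot w,\xi\rangle\,ds=\int_{(t,1]}\langle V(w')-V(w),d\nu'\rangle .$$
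By (8) and the form of $S^*$,
$$|\xi(t)|\le C\Big(|S^*\xi(t)|+\|\nu'\|\|w-w'\|_\infty+\int_t^1(1+|\dot w|)|\xi|\,ds\Big).$$
Gronwall's inequality, applied to the last integral, proves (i).

(ii) If the assertion is false, a nonzero measure $\nu$ separates $\widehat w+TL^\infty$ from the interior of $\mathcal K$ in $C[0,1]$. It is normal to $\mathcal K$ at $\widehat w$, so it vanishes near $0$ by (A1). It also satisfies $S^*\eta=0$. This contradicts (i) with $w=w'=\widehat w$ and $\nu'=0$.

(iii) By (2) and (II), the function $B^*\widehat\eta$ is continuous on $[0,1)$. An atom at $t<1$ thus lies in $\ker B(t)^*\cap N_K(\widehat w(t))$, and it vanishes by (A2). ∎

In particular, under (A1) and (A2), $M$ extends continuously from $[0,1)$ to $[0,1]$.

We turn to the curvature of $K$. For $w\in K$, $e\in N_K(w)$, $z\in\mathbb R^k$ and $s>0$, put
$$\Delta_s(w,e;z)=\begin{cases}-2\langle e,z\rangle/s&\text{if }w+sz\in K,\\+\infty&\text{otherwise.}\end{cases}$$
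This quantity is nonnegative. Define
$$\kappa_0(w,e;z)=\liminf_{\substack{s\downarrow0,\ (w',e',z')\to(w,e,z)\\ e'\in N_K(w')}}\Delta_s(w',e';z'),\tag{9}$$
$$\kappa(w,e;z)=\inf\Big\{\sum_i\kappa_0(w,e_i;z)\ \Big|\ e_i\in N_K(w),\ \sum_ie_i=e\Big\},\tag{10}$$
where the sums are finite. The function $\kappa_0$ is the strict second subderivative of the indicator of $K$ (compare Poliquin and Rockafellar, 1996). The function $\kappa$ is its convex hull with respect to $e$. Both depend on $K$ alone.

The function $\kappa_0$ is lower semicontinuous, and positively homogeneous in $e$. It vanishes when $z=0$. It also vanishes when $e=0$, as one sees by taking $w'\in\operatorname{int}K$.

By Carathéodory's theorem for cones in $\mathbb R^{k+1}$, it suffices to use $k+1$ terms in (10). By (3), these terms satisfy
$$r_*\sum_i|e_i|\le|e|\,|w-w_*|.\tag{11}$$
Hence the infimum in (10) is attained, and $\kappa$ is lower semicontinuous. It is sublinear in $e$.

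We will have to approach (9) at several points with one common step $s$. The next lemma makes this possible.

**Lemma 2.** *Let $\kappa_0(w,e;z)<c<\infty$ and $\varepsilon>0$. There is a pair $(w',e')$ within $\varepsilon$ of $(w,e)$, with $e'\in N_K(w')$, such that for every sufficiently small $s>0$ there is $z_s$ with*
$$|z_s-z|\le\varepsilon,\qquad\Delta_s(w',e';z_s)\le c .$$

*Proof.* Fix $\lambda>0$ with $\sqrt{\lambda c}\le\varepsilon/2$. The function $d(y)=\operatorname{dist}^2(y,K)/(2\lambda)$ has a Lipschitz gradient. If $y=w'+\lambda e'$ with $e'\in N_K(w')$, then $\nabla d(y)=e'$. Expanding the square gives, for any $z_1$,
$$\frac2{s^2}\big(d(y+sz_1)-d(y)-s\langle\nabla d(y),z_1\rangle\big)=\min_{z'}\Big(\Delta_s(w',e';z')+\frac{|z'-z_1|^2}\lambda\Big).\tag{12}$$

Choose $(w_1,e_1,z_1,s_1)$ close to $(w,e,z,0)$ with $\Delta_{s_1}(w_1,e_1;z_1)<c$. Put $\psi(r)=d(w_1+\lambda e_1+rz_1)$. By (12),
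$$\frac2{s_1^2}\int_0^{s_1}(s_1-r)\psi''(r)\,dr<c .$$
So there is $r\in(0,s_1)$ at which $\psi''(r)$ exists and is less than $c$.

Write $w_1+\lambda e_1+rz_1=w'+\lambda e'$, where $w'$ is the projection of this point onto $K$. Then $|w'-w_1|\le s_1|z_1|$ and $|e'-e_1|\le s_1|z_1|/\lambda$. At this point the left side of (12) is less than $c$ for all small $s$. A minimizer $z_s$ on the right side thus satisfies $\Delta_s(w',e';z_s)<c$ and $|z_s-z_1|\le\varepsilon/2$. The assertion follows if $(w_1,e_1,z_1,s_1)$ was chosen close enough. ∎

Let $\widehat e=d\widehat\nu/d|\widehat\nu|$. For continuous $z$, define the *curvature term*
$$\sigma(z)=\int_{(0,1)}\kappa\big(\widehat w(t),\widehat e(t);z(t)\big)\,d|\widehat\nu|(t)+\kappa_0\big(\widehat w(1),\widehat\nu(\{1\});z(1)\big)\in[0,\infty].\tag{13}$$
The terminal term is not convexified. The second order conditions are:

**(A3)** (*Legendre–Clebsch condition*) There is $\gamma>0$ such that $M(t)\succeq\gamma I$ for almost all $t$.

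**(A4)** (*Positivity*) $Q(v)+\sigma(Tv)>0$ for all $v\in L^2\setminus\{0\}$.

**Remark 2.** For $K=(-\infty,0]$, both $\kappa_0$ and $\kappa$ equal $0$ if $ez=0$, and $+\infty$ otherwise. Then (A4) requires positivity of $Q$ on the variations for which $Tv$ vanishes on the support of $\widehat\nu$. This corresponds to the weakened condition of Malanowski (2007).

## 4. Sufficient conditions for stability

Throughout this section we assume (A1)–(A4). The proof of the first lemma uses the lifting of measures due to Reshetnyak (1968).

**Lemma 3.** *Let $\nu_j\in\mathcal N(w_j)$, where $\|w_j-\widehat w\|_{1,2}\to0$ and $\|\eta_j-\widehat\eta\|_\infty\to0$. Let $0<s_j\to0$, let $z_j\to z$ uniformly, and suppose that $w_j+s_jz_j\in\mathcal K$. Then*
$$\liminf_j\frac{-2\langle\nu_j,z_j\rangle}{s_j}\ge\sigma(z).$$

*Proof.* We have $\nu_j(\{1\})\to\widehat\nu(\{1\})$. By (9), the terminal atoms contribute at least the last term of (13).

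Let $\nu_j^\circ$ and $\widehat\nu^\circ$ be the restrictions to $(0,1)$. By (1) and (4), $\nu_j^\circ\to\widehat\nu^\circ$ weakly$^*$ on $[0,1]$. Let $e_j=d\nu_j/d|\nu_j|$, and let $m_j$ be the image of $|\nu_j^\circ|$ under the map
$$t\mapsto\big(t,\ e_j(t),\ \Delta_{s_j}(w_j(t),e_j(t);z_j(t))\big)\in[0,1]\times\{|e|=1\}\times[0,\infty].$$
Denote the points of this compact space by $(t,e,c)$. The contribution of $\nu_j^\circ$ equals $\int c\,dm_j$.

Pass to a subsequence that realizes the lower limit of these integrals and along which $m_j\to m$ weakly$^*$. The lower limit is at least $\int c\,dm$. By (9), every point of the support of $m$ satisfies
$$e\in N_K(\widehat w(t)),\qquad c\ge\kappa_0(\widehat w(t),e;z(t))\ge\kappa(\widehat w(t),e;z(t)).$$

Disintegrate $m$ with respect to its first marginal $\pi$, and let $\bar e(t)$ be the conditional mean of $e$. Then $\bar e\,\pi=\widehat\nu^\circ$. Jensen's inequality and homogeneity give
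$$\int c\,dm\ge\int\kappa(\widehat w,\bar e;z)\,d\pi=\int_{(0,1)}\kappa(\widehat w,\widehat e;z)\,d|\widehat\nu| .\qquad∎$$

**Proposition 1.** *There exist $\rho_0,c_0,C>0$ such that*
$$Q(v)+2\langle\nu,w-w'\rangle\ge c_0\|v\|_2^2-C\|w'-w-Tv\|_\infty^2\tag{14}$$
*whenever $\nu\in\mathcal N(w)$, $w'\in\mathcal K$, and each of $\|\eta-\widehat\eta\|_\infty$, $\|w-\widehat w\|_{1,2}$, $\|v\|_2$ is at most $\rho_0$.*

*Proof.* Suppose that, for each $j$, (14) fails with $\rho_0=c_0=1/j$ and $C=j$, at some $(v_j,\nu_j,w_j,w_j')$. Since $\langle\nu_j,w_j-w_j'\rangle\ge0$, we have $s_j:=\|v_j\|_2>0$. Put $\bar v_j=v_j/s_j$ and $z_j=(w_j'-w_j)/s_j$. Then
$$Q(\bar v_j)+\frac{-2\langle\nu_j,z_j\rangle}{s_j}+j\|z_j-T\bar v_j\|_\infty^2<\frac1j,$$
and the middle term is nonnegative. Along a subsequence, $\bar v_j\rightharpoonup\bar v$ in $L^2$, and hence $z_j\to T\bar v$ uniformly.

By (A3), $Q$ is weakly lower semicontinuous. Lemma 3 gives $Q(\bar v)+\sigma(T\bar v)\le0$, so $\bar v=0$ by (A4). Since $\mathcal Q-M$ is compact, it follows that $\limsup(M\bar v_j,\bar v_j)\le0$. This contradicts (A3). ∎

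Consider the linearized system for $\zeta=(v,\xi)$, with data $(a,b)$:
$$\mathcal Qv+S^*\xi=a,\qquad w=\widehat w+Tv+b\in\mathcal K,\qquad\nu\in\mathcal N(w),\qquad\eta=\widehat\eta+\xi .\tag{15}$$
Conditions (2) are equivalent to (15) with $(a,b)=\mathcal R(\zeta,h)$.

**Lemma 4.** *There exist $\rho_1,\ell_0>0$ with the following property. If $\zeta,\zeta'$ solve* (15) *with data $(a,b)$, $(a',b')$, and these solutions and data have norm $\|\cdot\|_\infty$ at most $\rho_1$, then*
$$\|\zeta-\zeta'\|_2\le\ell_0\|(a-a',b-b')\|_2 .$$

*Proof.* Denote differences by the prefix $\delta$. Apply (14) twice, exchanging the roles of the two solutions, and add:
$$Q(\delta v)+\langle\delta\nu,\delta w\rangle\ge c_0\|\delta v\|_2^2-C\|\delta b\|_\infty^2 .$$
By (15), the left side equals $(\delta a,\delta v)+\langle\delta\nu,\delta b\rangle$.

By (A1), for small $\rho_1$ the function $\delta\xi$ is constant on a fixed initial interval. So (1) gives $|\langle\delta\nu,\delta b\rangle|\le C\|\delta\xi\|_2\|\delta b\|_{1,2}$. Finally, Lemma 1(i) and (4) give
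$$\|\delta\xi\|_2\le C\big(\|\delta v\|_2+\|(\delta a,\delta b)\|_2\big).$$
Combine these estimates using Young's inequality. ∎

The next lemma overcomes the two-norm discrepancy without any regularity of the perturbations in time.

**Lemma 5.** *There is $C_0\ge1$ with the following property. For each $\varepsilon\in(0,1]$ there is $\delta(\varepsilon)>0$ such that, if $\|(a,b)\|_\infty\le\varepsilon$ and $\|(a,b)\|_2\le\delta(\varepsilon)$, then* (15) *has a solution with $\|\zeta\|_\infty\le C_0\varepsilon$.*

*Proof.* Let $\|(a_j,b_j)\|_\infty\le\varepsilon$ and $\|(a_j,b_j)\|_2\to0$. It suffices to find solutions $\zeta_j$, for large $j$, with $\limsup\|\zeta_j\|_\infty\le C\varepsilon$. Here $C$ must be independent of $\varepsilon$ and of the sequence.

*Step 1: existence.* Minimize
$$I_j(v)=\tfrac12Q(v)-(S^*\widehat\eta+a_j,v)$$
subject to $\|v\|_2\le\rho_0$ and $w:=\widehat w+Tv+b_j\in\mathcal K$. By Lemma 1(ii) and convexity, there are feasible points $C\|b_j\|_\infty v_0$, at which $I_j\to0$. A minimizer $v_j$ exists by weak lower semicontinuity. On the feasible set, (14) gives
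$$I_j(v)=\tfrac12Q(v)+\langle\widehat\nu,\widehat w-w\rangle+\langle\widehat\nu,b_j\rangle-(a_j,v)\ge\tfrac{c_0}2\|v\|_2^2-o(1).$$
Hence $v_j\to0$ in $L^2$, and the norm constraint is inactive for large $j$.

The point $v_0$ is a Slater point for the state constraint, with a margin independent of $j$. So there is a multiplier $\nu_j$ for which (15) holds, and
$$\|\nu_j\|\le C\langle\nu_j,T(v_j-v_0)\rangle=C(S^*\eta_j,v_j-v_0)\le C .$$
In particular, $\xi_j$ is bounded in $L^\infty$. By Lemma 1(i), $\xi_j\to0$ in $L^2$. By (1) and (A1), $\nu_j\to\widehat\nu$ weakly$^*$.

The first equation in (15) now gives
$$Mv_j+B^*\xi_j=a_j+o(1)\quad\text{in }L^\infty.\tag{16}$$
It remains to estimate $\|\xi_j\|_\infty$. For later use, put $A=BM^{-1}B^*$ and note that
$$\limsup_j\|\dot w_j-\dot{\widehat w}+A\xi_j\|_\infty\le C\varepsilon .\tag{17}$$

*Step 2: reduction to the terminal atom.* By (3), the scalar measures $\pi_j=\langle w_j-w_*,d\nu_j\rangle$ dominate $r_*|\nu_j|$. They converge weakly$^*$ to $\widehat\pi=\langle\widehat w-w_*,d\widehat\nu\rangle$, which has no atoms in $[0,1)$.

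Fix $\alpha\in(0,1/2)$ and cover $[0,1-\alpha]$ by finitely many closed intervals of small $\widehat\pi$-measure. For large $j$, the oscillation of $\xi_j$ on each of them is small. Since $\xi_j\to0$ in $L^2$, it follows that $\xi_j\to0$ uniformly on $[0,1-\alpha]$.

Let $o_\alpha$ denote quantities for which $\limsup_j|o_\alpha|\to0$ as $\alpha\to0$. Put $d=\limsup|\xi_j(1-)|$. We have
$$\limsup\pi_j([1-\alpha,1])\le\widehat\pi([1-\alpha,1]),\qquad\liminf\pi_j(\{1\})\ge\widehat\pi(\{1\})-Cd.$$
Therefore
$$|\nu_j|([1-\alpha,1))\le Cd+o_\alpha ,\tag{18}$$
and so $\limsup\|\xi_j\|_\infty\le Cd$.

*Step 3: $d\le C\varepsilon$.* Pass to a subsequence along which $\xi_j(1-)\to\mu$ with $|\mu|=d$. The vector $\mu$ is a difference of elements of $N_K(\widehat w(1))$. With $A_1=A(1)$, inequality (8) thus gives
$$d^2\le C\langle A_1\mu,\mu\rangle .\tag{19}$$

Let $t\in(1-\alpha,1)$, and let $e\in N_K(w_j(t))$ be a unit vector. Since $w_j(1-2\alpha)$ and $w_j(1)$ belong to $K$,
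$$\Big\langle e,\ \frac{w_j(t)-w_j(1-2\alpha)}{t-1+2\alpha}-\frac{w_j(1)-w_j(t)}{1-t}\Big\rangle\ge0 .$$
The first quotient equals $\dot{\widehat w}(1)+o_\alpha$, uniformly in $t$. Put
$$\bar\xi_j(t)=\frac1{1-t}\int_t^1\xi_j\,ds.$$
By (17), the second quotient is within $C\varepsilon+o_\alpha$ of $\dot{\widehat w}(1)-A_1\bar\xi_j(t)$. Hence $\langle e,A_1\bar\xi_j(t)\rangle\ge-C\varepsilon-o_\alpha$.

Integrate this against $|\nu_j|$. Using (18) and the identity $d\nu_j=d\widehat\nu-d\xi_j$ on $(0,1)$, we obtain
$$\int_{(1-\alpha,1)}\langle A_1\bar\xi_j,d\xi_j\rangle\le C\varepsilon d+o_\alpha .\tag{20}$$

On the other hand, $\xi_j=\bar\xi_j-(1-t)\dot{\bar\xi}_j$. Integration by parts shows that the left side of (20) equals
$$\Big[\langle A_1\bar\xi_j,\xi_j\rangle-\tfrac12\langle A_1\bar\xi_j,\bar\xi_j\rangle\Big]_{1-\alpha}^{1-}+\int_{1-\alpha}^1(1-t)\langle A_1\dot{\bar\xi}_j,\dot{\bar\xi}_j\rangle\,dt .$$
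The last integral is nonnegative. Moreover, $\bar\xi_j(1-)=\xi_j(1-)$ and $\bar\xi_j(1-\alpha)\to0$. Letting $j\to\infty$ and then $\alpha\to0$, we get $\frac12\langle A_1\mu,\mu\rangle\le C\varepsilon d$. By (19), $d\le C\varepsilon$. Step 2 and (16) complete the proof. ∎

We now use the fixed point scheme of Robinson (1980). As in Dontchev and Hager (1998), the contraction is in the $L^2$ metric, on a set that is small in $L^\infty$.

**Theorem 1.** *If* (A1)–(A4) *hold, then* (H) *holds. The constants can be chosen so that, for some $c>0$,*
$$F(u,h)\ge F(u_h,h)+c\|u-u_h\|_2^2\tag{21}$$
*whenever $\|h-\widehat h\|_\infty\le\theta$, $u$ is feasible for $(\mathrm O)_h$, and $\|u-\widehat u\|_\infty\le\tau$. Moreover, $(u_h,\eta_h)\to(\widehat u,\widehat\eta)$ in $L^\infty$ as $h\to\widehat h$ in $Z^\infty$.*

*Proof.* Take $\tau\le\min\{\rho_1,1\}$ so small that $\omega(\tau)\max\{\ell_0,C_0\}\le\frac12$. Put $\varepsilon=\tau/C_0$, $\delta=\delta(\varepsilon)$ and
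$$\mathcal D=\{\zeta\mid\|\zeta\|_\infty\le\tau,\ \|\zeta\|_2\le\ell_0\delta\}.$$
This set is closed in $L^2$.

Let $\|h-\widehat h\|_\infty\le\theta$, with $\theta$ small. By (6), $\|\mathcal R(\zeta,h)\|_\infty\le\varepsilon$ whenever $\|\zeta\|_\infty\le\tau$, and $\|\mathcal R(\zeta,h)\|_2\le\delta$ for $\zeta\in\mathcal D$. For $\zeta\in\mathcal D$, Lemmas 4 and 5 show that (15), with data $\mathcal R(\zeta,h)$, has exactly one solution $\zeta^+$ with $\|\zeta^+\|_\infty\le\tau$. Comparison with the zero solution gives $\zeta^+\in\mathcal D$. By Lemma 4 and (6), the map $\zeta\mapsto\zeta^+$ is a contraction. Its fixed point yields a stationary point of $(\mathrm O)_h$.

Lemma 4 and (6) also apply to any two stationary points in the $\tau$-neighborhood. They give
$$\|\zeta'-\zeta''\|_2\le\tfrac12\|\zeta'-\zeta''\|_2+C\|h'-h''\|_2.$$
This proves uniqueness and (5). Since $\tau$ can be arbitrarily small, convergence in $L^\infty$ follows.

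Finally, let $u$ be as in (21). Put $v=u-u_h$, $w=G(u,h)$ and $w_h=G(u_h,h)$. By (6), $\|w-w_h-Tv\|_\infty\le\omega(\tau)\|v\|_2$. Hence, by (1), (7) and (14),
$$\begin{aligned}F(u,h)-F(u_h,h)&=\mathcal L(u,\eta_h,h)-\mathcal L(u_h,\eta_h,h)+\langle\nu_h,w_h-w\rangle\\&\ge\big(\tfrac{c_0}2-\omega(\tau)-C\omega(\tau)^2\big)\|v\|_2^2 .\end{aligned}$$
For small $\tau$ this is (21). ∎

## 5. Necessary conditions for stability

Up to Theorem 2 we assume (H). Then (A1) holds, since otherwise an arbitrarily small constant change of $h_4$ would make the problem infeasible.

Following Malanowski (2007), we use perturbations that change the contact set and the multiplier but leave the control unchanged. Given a Lipschitz path $w\in\mathcal K$ and $\nu\in\mathcal N(w)$, put
$$h[w,\nu]=\widehat h+\big(0,\ S^*(\eta-\widehat\eta),\ 0,\ \widehat w-w\big).$$
For $h=h[w,\nu]$, we have $G(\widehat u,h)=w$, and $(\widehat u,\nu)$ is a stationary point. So there is $\delta_1>0$ such that
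$$\|w-\widehat w\|_{1,\infty}<\delta_1,\qquad\|\eta-\widehat\eta\|_\infty<\delta_1\tag{22}$$
imply $\|h-\widehat h\|_\infty\le\theta/2$ and $(u_h,\nu_h)=(\widehat u,\nu)$.

For such $h$, and all feasible $u$ close enough to $\widehat u$ in $L^\infty$, we have
$$F(u,h)-F(\widehat u,h)\ge\frac1{4\ell}\|u-\widehat u\|_2^2 .\tag{23}$$
This is the usual passage from tilt stability to quadratic growth. Add $g=(u-\widehat u)/(2\ell)$ to $h_2$, and let $u'$ be the corresponding solution. The feasible set does not change, so
$$F(u,h)-(g,u)\ge F(u',h)-(g,u')\ge F(\widehat u,h)-(g,u').$$
Since $\|u'-\widehat u\|_2\le\ell\|g\|_2$, inequality (23) follows.

**Lemma 6.** *If $t_0\in(0,1)$ and $K$ is homogeneous at $w_0=\widehat w(t_0)$, then the equality in* (A2) *holds at $t_0$.*

*Proof.* Otherwise there is a vector $\mu=e^+-e^-\ne0$, with $e^\pm\in N_K(w_0)$ and $B(t_0)^*\mu=0$. By scaling, we may take $e^\pm$ small.

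Since $\widehat w$ is a $C^1$ path in $K$ and $t_0$ is an interior time, $\dot{\widehat w}(t_0)\perp N_K(w_0)$. Choose a tangent field $V$ with $V(w_0)=\dot{\widehat w}(t_0)$, and denote its flow by $\Phi^s$. Let $\chi$ be a cutoff function with values in $[0,1]$, equal to $1$ near $t_0$, supported in $|t-t_0|<r$, and satisfying $|\dot\chi|\le C/r$. Put
$$w(t)=(1-\chi(t))\widehat w(t)+\chi(t)\Phi^{t-t_0}(w_0)\in K .$$
Remove from $\widehat\nu$ its part on $0<|t-t_0|<r$, and call the result $\nu^\circ$. Then $\nu^\circ\in\mathcal N(w)$. For this pair, both norms in (22) tend to zero with $r$. Fix a small $r$.

Since $\Phi^s$ is a diffeomorphism mapping $K$ onto $K$, the vectors
$$e_s^\pm=(D\Phi^s(w_0)^*)^{-1}e^\pm=e^\pm+O(s)$$
belong to $N_K(w(t_0+s))$ for small $s>0$. The multipliers
$$\nu'=\nu^\circ+e^-\delta_{t_0}+e_s^+\delta_{t_0+s},\qquad\nu''=\nu^\circ+e^+\delta_{t_0}+e_s^-\delta_{t_0+s}$$
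therefore belong to $\mathcal N(w)$ and satisfy (22).

The function $\xi=\eta'-\eta''$ equals $\mu+O(s)$ on $[t_0,t_0+s)$, and is $O(s)$ elsewhere. Thus $\|\xi\|_2\sim|\mu|\sqrt s$, whereas
$$\|h[w,\nu']-h[w,\nu'']\|_2=\|S^*\xi\|_2=o(\sqrt s).$$
This contradicts (5). ∎

To obtain the second order conditions, we replace $\widehat\nu$ by a multiplier with finitely many atoms:
$$\nu=\sum_{i=1}^Ne_i\delta_{t_i},\qquad0<t_1<\dots<t_N=1,\qquad e_i\in N_K(\widehat w(t_i)).\tag{24}$$
Let $Q_\eta$ and $M_\eta$ be defined like $Q$ and $M$, with $\eta$ and its adjoint function in place of the reference ones. They do not depend on $h_2$ or $h_4$. As $\eta\to\widehat\eta$ uniformly, $Q_\eta\to Q$ in the norm of quadratic forms on $L^2$, and $M_\eta\to M$ uniformly.

**Proposition 2.** *Assume* (H) *and* (A2). *If $\nu$ has the form* (24) *and $\|\eta-\widehat\eta\|_\infty<\delta_1$, then*
$$Q_\eta(v)+\sum_i\kappa_0\big(\widehat w(t_i),e_i;Tv(t_i)\big)\ge\frac1{2\ell}\|v\|_2^2\quad\text{for all }v\in L^2.\tag{25}$$

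*Proof. Step 1: reduction to finitely many constraints.* Put
$$w^\circ(t)=\widehat w(t)+\beta\operatorname{dist}(t,\{t_1,\dots,t_N\})\,(w_*-\widehat w(t)),$$
where $\beta\in(0,1)$ is so small that $\|w^\circ-\widehat w\|_{1,\infty}<\delta_1$. We claim that, for all $w$ in a $W^{1,\infty}$-neighborhood of $w^\circ$,
$$w(t_i)\in K\ \text{ for all } i\quad\Longrightarrow\quad w\in\mathcal K.\tag{26}$$

Let $q$ be the gauge of $K$ centered at $w_*$. It is a finite convex function, and $K=\{q\le1\}$. We have $q(w^\circ(t))<1$, except possibly at the points $t_i$.

Suppose that $q(\widehat w(t_i))=1$ and $t_i<1$. The directional derivative $q'$ is sublinear in the direction, and $q(\widehat w(\cdot))\le1$. Hence
$$q'\big(\widehat w(t_i);\dot w^\circ(t_i+)\big)\le q'\big(\widehat w(t_i);\dot{\widehat w}(t_i)\big)-\beta\le-\beta .$$
The function $q'(\cdot\,;\cdot)$ is jointly upper semicontinuous. So $q(w(\cdot))$ decreases on a fixed interval to the right of $t_i$, for all $w$ near $w^\circ$. In the same way, it increases on a fixed interval to the left of $t_i$, also when $t_i=1$. Outside these intervals, $q(w^\circ)$ is bounded away from $1$. This proves (26).

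*Step 2: correction of the values at $t_i$.* For $c\in\mathbb R^L$, let $\Phi_c$ be the composition of the flows of $V_1,\dots,V_L$ for times $c_1,\dots,c_L$. Consider the $C^1$ map
$$\Psi(u,\mathbf c,\mathbf d)=\Big(\Phi_{\mathbf c_i}\big(G(u,\widehat h)(t_i)+\mathbf d_i\big)\Big)_{i=1}^N$$
on a neighborhood of $(\widehat u,0,0)$ in $L^\infty\times\mathbb R^{LN}\times\mathbb R^{kN}$.

Its derivative with respect to $(u,\mathbf c)$ at that point is onto. Indeed, let $(\mu_i)$ annihilate the range. Then $\mu_i\perp V_l(\widehat w(t_i))$ for all $i,l$, and $\sum_i\langle\mu_i,Tv(t_i)\rangle=0$ for all $v$. Suppose that $i$ is the last index with $\mu_i\ne0$. Controls concentrated just before $t_i$ give $B(t_i)^*\mu_i=0$, which contradicts (8).

By the Lyusternik–Graves theorem, a small error in the value of $\Psi$ can thus be removed by a change of $(u,\mathbf c)$ of at most proportional size. The constant is uniform near $(\widehat u,0,0)$.

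*Step 3: comparison controls.* Fix $v$ for which the left side of (25) is finite. Fix numbers $k_i>\kappa_0(\widehat w(t_i),e_i;Tv(t_i))$ and a small $\varepsilon>0$. Below, $C$ does not depend on $\varepsilon$ or $s$.

Lemma 2, with $c=k_i$, provides pairs $(w_i',e_i')$ and vectors $z_{i,s}$ for all small $s$. Put $\mathbf d_i=w_i'-\widehat w(t_i)$. Obtain $w$ by adding to $w^\circ$ the piecewise linear function that vanishes at $0$ and equals $\mathbf d_i$ at $t_i$. Put $\nu'=\sum e_i'\delta_{t_i}$. For small $\varepsilon$, we have $w\in\mathcal K$ by (26), $\nu'\in\mathcal N(w)$, and (22) holds. Let $h=h[w,\nu']$, so that $G(u,h)(t_i)=G(u,\widehat h)(t_i)+\mathbf d_i$.

Choose $v'\in L^\infty$ with $\|v'-v\|_2\le\varepsilon$. For small $s$, the value $\Psi(\widehat u+sv',0,\mathbf d)$ differs from $(w_i'+sz_{i,s})_i$ by at most $C\varepsilon s$. By Step 2, there are $u_s=\widehat u+sv_s$ and $\mathbf c$ such that
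$$\|v_s-v'\|_\infty\le C\varepsilon,\qquad|\mathbf c|\le C\varepsilon s,\qquad G(u_s,h)(t_i)=\Phi_{\mathbf c_i}^{-1}(w_i'+sz_{i,s})\in K .$$
By (26), $u_s$ is feasible for small $s$.

The flow lines involved here stay within $Cs$ of $w_i'$. Since $\langle e_i',V_l(w_i')\rangle=0$, we have $|\langle e_i',V_l\rangle|\le Cs$ along them. They are followed for a time at most $C\varepsilon s$. Consequently,
$$\langle\nu',w-G(u_s,h)\rangle\le-s\sum_i\langle e_i',z_{i,s}\rangle+C\varepsilon s^2\le\frac{s^2}2\sum_ik_i+C\varepsilon s^2 .$$
Now (23) and the expansion of $\mathcal L(\cdot,\eta',h)$ at $\widehat u$ give
$$\frac{s^2}{4\ell}\|v_s\|_2^2\le\frac{s^2}2Q_{\eta'}(v_s)+\frac{s^2}2\sum_ik_i+C\varepsilon s^2+o(s^2).$$
Divide by $s^2/2$. Let $s\to0$, then $\varepsilon\to0$, and finally let each $k_i$ decrease to the corresponding value of $\kappa_0$. ∎

The convexification in (10) is produced by the choice of the atoms.

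**Lemma 7.** *Assume* (A1) *and* (A2). *Let $z$ be continuous, with $\sigma(z)<\infty$. For every $\varepsilon>0$ there is a multiplier of the form* (24) *such that*
$$\|\eta-\widehat\eta\|_\infty\le\varepsilon,\qquad\sum_i\kappa_0(\widehat w(t_i),e_i;z(t_i))\le\sigma(z)+\varepsilon .$$

*Proof.* It suffices to obtain both bounds with $C\varepsilon$ in place of $\varepsilon$. Keep the atom $\widehat\nu(\{1\})$. On $(0,1)$, the measure $m=|\widehat\nu|$ has no atoms, and $g=\kappa(\widehat w,\widehat e;z)$ is $m$-integrable.

Divide $(0,1)$ into finitely many intervals of $m$-measure at most $\varepsilon$. Discard a set of total measure at most $\varepsilon$, outside which $g$ is bounded and $\widehat e(t)$ is a unit normal at $\widehat w(t)$. Divide the rest of each interval into finitely many Borel sets $Y$ on which $\widehat e$ and $g$ oscillate by at most $\varepsilon$. Discard those of measure zero, so that each remaining $Y$ is infinite.

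For each $t\in Y$, choose an optimal decomposition in (10):
$$\widehat e(t)=\sum_{l=0}^ke_l(t),\qquad g(t)=\sum_{l=0}^kg_l(t),\qquad g_l(t)=\kappa_0(\widehat w(t),e_l(t);z(t)).$$
This choice need not be measurable. By (11), the vectors $(e_l(t),g_l(t))_{l=0}^k$ are bounded on $Y$. Hence there are distinct points $\tau_0,\dots,\tau_k\in Y$ at which these vectors differ from one another by at most $\varepsilon/(k+1)$.

Place the atom $m(Y)e_l(\tau_l)$ at $\tau_l$, for $l=0,\dots,k$. The sum of these atoms is within $2\varepsilon m(Y)$ of $\widehat\nu(Y)$, and their total variation is at most $Cm(Y)$. The corresponding values of $\kappa_0$ add up to at most $\int_Yg\,dm+2\varepsilon m(Y)$.

Summing over $Y$ gives the second bound. It also gives the first, since each $t$ cuts at most one of the initial intervals, and that interval contributes at most $C\varepsilon$ to $|\eta(t)-\widehat\eta(t)|$. ∎

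We can now state the principal result.

**Theorem 2.** *Let* (I) *and* (II) *hold.*

(i) *If* (A2) *holds, then* (H) *is equivalent to the conjunction of* (A1), (A3) *and* (A4).

(ii) *Suppose that $K$ is homogeneous at $\widehat w(t)$ for all $t\in(0,1)$. Suppose also that the equality in* (A2) *holds at $t=1$, as it does when $\widehat w(1)\in\operatorname{int}K$. Then* (H) *is equivalent to* (A1)–(A4).

*Proof.* Sufficiency is Theorem 1. By Lemma 6, part (ii) follows from part (i). So assume (H) and (A2). We already know that (A1) holds.

Let $\sigma(Tv)<\infty$. Apply Lemma 7 with $z=Tv$, use (25), and let $\varepsilon\to0$. This gives
$$Q(v)+\sigma(Tv)\ge\frac1{2\ell}\|v\|_2^2,$$
which proves (A4).

Next, apply Lemma 7 with $z=0$. By (25), $Q_\eta(v)\ge\|v\|_2^2/(2\ell)$ on the subspace where all $Tv(t_i)$ vanish. This subspace has finite codimension. For any unit vector $\bar v\in\mathbb R^m$ and any set of positive Lebesgue measure, it therefore contains an orthonormal sequence $\chi_j\bar v$, with scalar $\chi_j$ supported in that set. The compact part of $Q_\eta$ tends to zero along such a sequence. Hence $M_\eta\succeq I/(2\ell)$ almost everywhere. Letting $\varepsilon\to0$ gives (A3). ∎

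**Remark 3.** The theorem becomes false if $\kappa$ is replaced by $\kappa_0$ in (13). Let
$$K=\{w\in\mathbb R^3\mid w_3\ge w_1^2,\ w_3\ge|w_2|\},\qquad e=(0,0,-1).$$
Every normal $e'$ at a point $w$ can be written as
$$e'=\lambda_0(2w_1,0,-1)+\lambda_+(0,1,-1)+\lambda_-(0,-1,-1),$$
with nonnegative coefficients that vanish for inactive constraints, and with $\lambda_+\lambda_-=0$. Then $\langle e',w-w'\rangle\ge\lambda_0(w_1'-w_1)^2$ for $w'\in K$. Moreover, $\lambda_0\to1$ as $e'\to e$. Thus $\kappa_0(0,e;z)\ge2z_1^2$.

On the other hand, $e$ is the mean of the normals $(0,\pm1,-1)$ to the two flat faces. So $\kappa(0,e;(z_1,0,0))=0$.

Now take $f=u$, $\vartheta=x$ and $\varphi=\frac12|u|^2-\frac32x_1^2$. Let $\widehat u=0$ and $\widehat w=(0,0,(\frac12-t)_+^2)$. Let $\widehat\nu=\frac32e\,dt$ on $[\frac12,1]$, and zero elsewhere. This is a stationary point for $\widehat h=(0,\widehat\eta,0,-\widehat w)$, and (A1)–(A3) hold.

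With $\kappa_0$ in (13), the expression in (A4) is at least $\|v\|_2^2-3\int_0^{1/2}y_1^2\,dt$. This is positive definite, because $3<\pi^2$. With $\kappa$, the expression is negative for $y=(\sin\frac{\pi t}2,0,0)$, because $3>\pi^2/4$. So (H) fails.

## 6. Semidefinite constraints and sensitivity

Let $K$ be the cone of positive semidefinite matrices in the space of symmetric matrices, with the trace inner product. The normals at $W$ are the matrices $-\Lambda$ with $\Lambda\succeq0$ and $\Lambda W=0$. After a cutoff, the fields $W\mapsto YW+WY^*$ are tangent fields. They show that $K$ is homogeneous at every point, and that $E(W)$ consists of the matrices whose compression to $\ker W$ vanishes. Denote the pseudoinverse of $W$ by $W^\dagger$.

**Lemma 8.** *We have*
$$\kappa(W,-\Lambda;Z)=\kappa_0(W,-\Lambda;Z)=\begin{cases}2\langle\Lambda,ZW^\dagger Z\rangle&\text{if }\operatorname{im}(Z\Lambda)\subset\operatorname{im}W,\\+\infty&\text{otherwise.}\end{cases}\tag{27}$$

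*Proof.* Let $W+sZ\succeq0$, and let $Y$ be any square matrix. Expanding the inequality $\langle\Lambda,(I-sY)^*(W+sZ)(I-sY)\rangle\ge0$ gives
$$\Delta_s(W,-\Lambda;Z)\ge2\langle\Lambda,Y^*Z+ZY-Y^*WY\rangle-2s\langle\Lambda,Y^*ZY\rangle .$$
The first term on the right is continuous in $(W,\Lambda,Z)$, so it is a lower bound for $\kappa_0$. It is linear in $\Lambda$, so it is also a lower bound for $\kappa$.

If the range condition holds, take $Y=W^\dagger Z$. Otherwise, take $Y=rP_0Z$ with $r\to\infty$, where $P_0$ projects onto $\ker W$. This shows that $\kappa$ is at least the right side of (27).

Conversely, assume the range condition. Let $P_1$ project onto $\ker W\cap\ker\Lambda$, and let $P_2$ project onto $\operatorname{im}\Lambda$. Then $P_1ZP_2=P_2ZP_2=0$. Put
$$W'=W+\varepsilon P_1,\qquad Z_s=Z+sP_2(ZW^\dagger Z+\varepsilon I)P_2.$$
For small $s$, the compression of $W'+sZ_s$ to $\ker\Lambda$ is positive definite, and its Schur complement is $\varepsilon s^2I+O(s^3)$. So $W'+sZ_s\succeq0$, and
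$$\Delta_s(W',-\Lambda;Z_s)=2\langle\Lambda,ZW^\dagger Z\rangle+2\varepsilon\operatorname{tr}\Lambda .$$
Letting $s\to0$ and then $\varepsilon\to0$ bounds $\kappa_0$ by the right side of (27). Since $\kappa\le\kappa_0$, the proof is complete. ∎

Expression (27) is the term that appears in the strong second order condition of Sun (2006). Theorem 2 now gives a counterpart of his characterization for optimal control.

**Corollary 1.** *Let $K$ be the semidefinite cone. Let* (N) *at $t$ denote the condition that the compressions of $B(t)v$, $v\in\mathbb R^m$, to $\ker\widehat w(t)$ exhaust the symmetric operators on that space. Assume* (I), (II) *and* (N) *at $t=1$. Then* (H) *holds if and only if $\widehat w(0)\succ0$,* (N) *holds on $(0,1)$, and* (A3) *and* (A4) *hold, with $\sigma$ given by* (13) *and* (27).

For a scalar state constraint, the conditions for stability also yield directional differentiability (Malanowski, 2007). The same is true in finite-dimensional semidefinite programming, where the projection onto the cone is directionally differentiable (Bonnans and Shapiro, 2000). For semidefinite state constraints it is false.

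**Theorem 3.** *There is a $C^\infty$ function $\widehat h_2$, with values in the symmetric $2\times2$ matrices, with the following property. Put $P=\operatorname{diag}(1,0)$, and let $X_s$ be the optimal state of the problem*
$$\text{minimize}\int_0^1\big(\tfrac12|U|^2-\langle\widehat h_2+sP,U\rangle\big)dt\quad\text{subject to}\quad\dot X=U,\quad X(0)=0,\quad I+X(t)\succeq0 .$$
*Then* (A1)–(A4) *hold at $s=0$, but $s\mapsto X_s(1)$ has no right derivative at $0$.*

*Proof. Construction.* Fix a small $\varepsilon>0$. For $j\ge1$, put
$$t_j=1-2^{-j},\quad\alpha_j=\varepsilon2^{-j},\quad I_j=(t_j,t_j+\alpha_j^6),\quad J_j=[t_j-2^{-j-3},\,t_j+2^{-j-3}].$$
Choose smooth functions $\beta_j^\pm$ with values in $[0,1]$ and disjoint supports in $I_j$. Choose them so that there are smooth probability densities $\lambda_j^\pm$ supported where $\beta_j^\pm=1$. Define the column vectors
$$p_j^\pm=(1,\pm\alpha_j)^*,\qquad q_j^\pm=(\mp\alpha_j,1)^*,$$
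so that $p_j^\pm\perp q_j^\pm$.

Choose numbers $l_j>0$ with $l_{j+1}\le a_j:=l_j\alpha_j^6$. Let $a$ be a smooth positive function on $[0,1)$, with $a(0)=1$ and $a=a_j$ on $J_j$, interpolated in the gaps by fixed cutoff functions. Put
$$\widehat W=\Big(1-\sum_{j,\pm}\beta_j^\pm\Big)aI+\sum_{j,\pm}l_j\beta_j^\pm\,p_j^\pm(p_j^\pm)^*,\qquad\Lambda=\sum_{j,\pm}l_j\lambda_j^\pm\,q_j^\pm(q_j^\pm)^* .$$
If the $l_j$ decrease fast enough, both functions extend to $C^\infty$ functions on $[0,1]$. They are positive semidefinite, $\widehat W(0)=I$, and $\Lambda\widehat W=0$.

Set $\widehat h_2(t)=\dot{\widehat W}(t)-\int_t^1\Lambda$. Then $\widehat W-I$ is the optimal state for $s=0$, with multiplier $-\Lambda\,dt$. Conditions (A1)–(A4) hold, since $B$ is the identity and $Q(v)=\|v\|_2^2$.

The difference quotient $Z_s=(X_s-X_0)/s$ minimizes
$$\mathcal J_s(Z)=\tfrac12\|\dot Z-P\|_2^2+\frac1s\int_0^1\langle\Lambda,Z\rangle\,dt$$
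subject to $Z(0)=0$ and $\widehat W+sZ\succeq0$. For feasible $Z$, the function $\langle\Lambda,Z\rangle$ is nonnegative.

*The sequence $s=l_i\alpha_i^3$.* We have $\mathcal J_s(Z_s)\le\mathcal J_s(0)=\frac12$, so $\|\dot Z_s\|_2\le2$. Hence $|Z_s-Z_s(t_i)|\le2\alpha_i^3$ on $I_i$. Since $\widehat W(t_i)=a_iI$, feasibility gives $(Z_s)_{22}(t_i)\ge-\alpha_i^3$. Also,
$$\sum_\pm q_i^\pm(q_i^\pm)^*=2\operatorname{diag}(\alpha_i^2,1).$$
Therefore
$$\frac12\ge\frac1s\int_{I_i}\langle\Lambda,Z_s\rangle\,dt\ge\frac2{\alpha_i}(Z_s)_{11}(t_i)-C .$$
Since $|Z_s(1)-Z_s(t_i)|\le2\cdot2^{-i/2}$, we obtain $\limsup(Z_s)_{11}(1)\le0$ along this sequence.

*The sequence $s=a_i$.* Let $\chi_j$ be a cutoff function with values in $[0,1]$, supported in $J_j$, equal to $1$ on $I_j$, and satisfying $|\dot\chi_j|\le C2^j$. Consider
$$Z=\operatorname{diag}(t,-\psi),\qquad\psi(t)=t\sum_{j\le i}\chi_j(t)\,\alpha_j^2\,(1-s/l_j).$$

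This function is feasible. Feasibility is clear where $\psi=0$. On $J_j$ with $j\le i$, the matrix $\widehat W$ is a convex combination of $a_jI$ and $l_jp_j^\pm(p_j^\pm)^*$. We have $a_jI+sZ\succeq0$, since $s\psi\le a_j$. The matrices $l_jp_j^\pm(p_j^\pm)^*+sZ$ have a positive first entry, and their determinant is
$$s\big(tl_j\alpha_j^2-\psi(l_j+st)\big)\ge0.$$

Each $I_j$ contributes at most $2\alpha_j^2$ to the second term of $\mathcal J_s(Z)$. For $j\le i$, this follows from $\langle q_j^\pm,Zq_j^\pm\rangle=t\alpha_j^2s/l_j$. For $j>i$, it follows from $l_j\le s$. Thus
$$\mathcal J_s(Z_s)\le C\sum_j2^j\alpha_j^4+2\sum_j\alpha_j^2\le C\varepsilon^2\le\tfrac18,$$
provided that $\varepsilon$ was chosen small enough. Hence $\|\dot Z_s-P\|_2\le\frac12$, and $(Z_s)_{11}(1)\ge\frac12$.

Both sequences tend to zero, so $Z_s(1)$ has no limit as $s\downarrow0$. ∎

## References

BENKO, M. and ROCKAFELLAR, R.T. (2024) Primal-dual stability in local optimality. arXiv:2401.00601.

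BONNANS, J.F. and HERMANT, A. (2008) Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods. *ESAIM Control Optim. Calc. Var.* **14**, 825–863.

BONNANS, J.F. and RAMÍREZ, H. (2005) Perturbation analysis of second-order cone programming problems. *Math. Program.* **104**, 205–227.

BONNANS, J.F. and SHAPIRO, A. (2000) *Perturbation Analysis of Optimization Problems*. Springer, New York.

CHEN, L., CHEN, R., SUN, D. and ZHANG, L. (2024) Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. arXiv:2408.08232.

CHRISTOF, C. and WACHSMUTH, G. (2018) No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* **28**, 2097–2130.

DONTCHEV, A.L. and HAGER, W.W. (1998) Lipschitzian stability for state constrained nonlinear optimal control. *SIAM J. Control Optim.* **36**, 698–718.

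HERMANT, A. (2009) Stability analysis of optimal control problems with a second-order state constraint. *SIAM J. Optim.* **20**, 104–129.

LEVY, A.B., POLIQUIN, R.A. and ROCKAFELLAR, R.T. (2000) Stability of locally optimal solutions. *SIAM J. Optim.* **10**, 580–604.

MALANOWSKI, K. (1995) Stability and sensitivity of solutions to nonlinear optimal control problems. *Appl. Math. Optim.* **32**, 111–141.

MALANOWSKI, K. (2007) A characterization of stability and sensitivity properties for state-constrained optimal control. *Control and Cybernetics* **36**, No. 3.

MORDUKHOVICH, B.S. and NGHIA, T.T.A. (2014) Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control. *SIAM J. Optim.* **24**, 1344–1381.

PÁLES, Z. and ZEIDAN, V. (2003) Optimal control problems with set-valued control and state constraints. *SIAM J. Optim.* **14**, 334–358.

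POLIQUIN, R.A. and ROCKAFELLAR, R.T. (1996) Generalized Hessian properties of regularized nonsmooth functions. *SIAM J. Optim.* **6**, 1121–1137.

RESHETNYAK, YU.G. (1968) Weak convergence of completely additive vector functions on a set. *Siberian Math. J.* **9**, 1039–1045.

ROBINSON, S.M. (1980) Strongly regular generalized equations. *Math. Oper. Res.* **5**, 43–62.

SUN, D. (2006) The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. *Math. Oper. Res.* **31**, 761–776.
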